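# Kernel estimates outperform the empirical measure in recourse models with smooth demand densities

Claude

*Autonomous unpublished manuscript*

A two-stage stochastic program with random right-hand side can be solved from $n$ observations by inserting either the empirical measure or a kernel estimate. We compare the true expected costs of the resulting decisions. The first stage is a convex quadratic program on a polytope. We assume a smooth density with decaying derivatives, a unique optimal tender at which the expected recourse has a positive definite Hessian, and a minimum that is not sharp. For complete linear recourse and twice continuously differentiable densities, one fixed kernel estimate is strictly better than the empirical measure on every such problem, for all large $n$. Strict complementarity is not needed. Under an additional generic regularity condition, and with $s-1\ge1$ derivatives of the density, a saving of order $n^{-2s/(2s-1)}$ is attained, and no decision rule saves a larger order uniformly over nearby densities. For pure integer recourse with rational data, the excess cost of the empirical measure has exact order $n^{-2/3}$, while kernel estimates attain the minimax order $n^{-(2s-2)/(2s-1)}$. No exponent depends on the dimension.

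**Keywords:** Stochastic programming, kernel estimates, sample average approximation, integer recourse, minimax rates.

## 1. Introduction

A generation schedule has to be fixed before the demand for power is known, and the demand distribution is available only through load records. The usual approach is to optimize against the empirical measure of these records, which is called sample average approximation (SAA). Gröwe, Römisch and Schultz [14] proposed kernel estimates instead. For simple recourse they obtained a smooth program of moderate size whose solutions converge at the rate $n^{-1/2}$. SAA has the same rate. This leaves open which method produces the cheaper schedules, and what happens for the complete and integer recourse models that [14] names as more realistic.

For continuous problems, first-order theory gives no reason to prefer another method. SAA is asymptotically efficient under regularity conditions [7], and Lam [20] showed that a broad class of its modifications cannot improve the limit law of the excess cost. Robust or optimistic modifications can give higher-order improvements, but which of the two helps depends on the problem [13]. Kernel smoothing was compared with SAA numerically in [1]. It can reduce the bias of the optimal value [6], and other smoothing schemes improve remainders in asymptotic expansions [5]. These results do not show that smoothed decisions cost less. For integer recourse, limit theorems for optimal values are given in [8].

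The present paper answers the question for large samples. We assume a smooth density, a unique optimal tender and a positive definite Hessian of the expected recourse; see (A1)–(A3) below. We exclude sharp minima, that is, optimal tenders which do not react to small price changes. Let $b$ be the bandwidth and let the density have $s-1$ derivatives.

- For continuous second-stage costs, in particular for complete linear recourse, SAA has expected excess cost $\lambda/n+O(n^{-3/2+\varepsilon})$. For a range of kernels and bandwidths, the kernel method has expected excess cost $\lambda/n-(\gamma+o(1))b/n$, and $\gamma$ is always positive (theorem 3.3). For $s\ge3$ this includes problems without strict complementarity.
- For regular problems of this kind, kernel estimates attain the largest order of saving that any decision rule can guarantee near the true density (theorem 4.2).
- For pure integer recourse, and for mixed-integer recourse under a jump condition, SAA has expected excess cost of exact order $n^{-2/3}$. Kernel estimates attain the minimax order, which is smaller for $s\ge3$ (theorem 5.2).

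The closest earlier results concern unconstrained statistical estimators. A variance reduction of order $b/n$ is known for distribution functions and quantiles [2, 9] and for quantile regression [10, 17]. Second-order minimax bounds for distribution functions are due to Golubev and Levit [12]. Cube-root asymptotics were analyzed by Kim and Pollard [18], and Horowitz [15, 16] showed that smoothing yields the optimal rate for the maximum score estimator. We use these ideas. In a recourse model, however, the singularities form a polyhedral complex, the active constraints may remain random in the limit, and the quantity to be expanded is the expected cost of an exact minimizer. The usual linearization error, of order $n^{-5/4}$ in the cost, can exceed the saving. Proposition 3.2 overcomes this.

Section 2 describes the model. Section 3 compares the two methods for continuous second-stage costs, section 4 bounds the possible saving, and section 5 treats integer recourse. All comparisons are asymptotic, and upper and lower bounds match in order only.

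## 2. The model

We consider the stochastic program

$$\min\{g(x)+Q(Ax):x\in X\},\qquad Q(\chi)=E\,v(\xi-\chi).\tag{2.1}$$

Here $X$ is a nonempty bounded polyhedron, $g$ is convex quadratic (possibly linear), and the demand $\xi\in\mathbb R^T$ has a density $p$. The vector $\chi=Ax$ is the tender. The second-stage cost is

$$v(z)=\min\{q^\top y+\bar q^\top\bar y:\ Wy+\bar W\bar y=z,\ y\ge0\text{ integer},\ \bar y\ge0\}.$$

*Linear recourse* means that $y$ is absent. This includes the simple recourse of [14]. *Pure integer recourse* means $\bar W=-I$ and $\bar q=0$.

**(A1)** The function $v$ is finite on $\mathbb R^T$. If integer variables are present, $q,\bar q,W,\bar W$ are rational.

Throughout, $C$ and $c$ denote positive constants that may change from line to line. Under (A1), $v$ is lower semicontinuous and $|v(z)-v(z')|\le C(1+|z-z'|)$ [3, 23]. Moreover, there are finitely many pairwise non-parallel vectors $a_j$ such that $v$ is affine on each connected component ("cell") of the complement of

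$$\mathcal H=\bigcup_j\{z:a_j^\top z\in\mathbb Z\},$$

and only finitely many gradients occur.

Indeed, the value function of the continuous part equals $\max_i d_i^\top z$ on a polyhedral cone, with finitely many $d_i$. This settles linear recourse. In the rational case, choose $\mathcal H$ to contain the bounding hyperplanes of all translates of that cone by vectors $Wy$. Let it also contain all hyperplanes on which two functions $q^\top y+d_i^\top(z-Wy)$ with different slopes agree. On a cell, neither the feasible $y$ nor the order of these functions can change. Parallel vectors $a_j$ can be replaced by a common integer multiple.

We write $\sigma$ for surface measure on $\mathcal H$, $\nu$ for a unit normal, and $[\,\cdot\,]$ for the jump in the direction $\nu$.

**(A2)** For some integer $s\ge2$, the density $p$ is $s-1$ times continuously differentiable and

$$\|p\|_s:=\max_{|\iota|\le s-1}\ \sup_z\,(1+|z|)^{T+2}|D^\iota p(z)|<\infty .$$

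As in [14], $s$ counts derivatives of the marginal distribution functions, but our assumption concerns the joint density. Nonsingular normal distributions and their finite mixtures satisfy (A2) for every $s$.

Each unit cube meets a bounded number of the hyperplanes in $\mathcal H$. Summation over cubes gives, for all $\chi$ and $\delta>0$,

$$P(\operatorname{dist}(\xi-\chi,\mathcal H)\le\delta)\le C\delta,\qquad\int_{\mathcal H}(1+|z|)^{-T-1}d\sigma<\infty.\tag{2.2}$$

Integration by parts on the cells gives

$$\nabla Q(\chi)=-\int\nabla v(z)\,p(z+\chi)\,dz-\int_{\mathcal H}[v]\,\nu\,p(z+\chi)\,d\sigma(z).\tag{2.3}$$

If $v$ is continuous, it also gives

$$\nabla^2Q(\chi)=\int_{\mathcal H}[\nabla v]\,\nu^\top p(z+\chi)\,d\sigma(z).\tag{2.4}$$

Hence $\nabla Q$ has $s-1$ continuous derivatives, and $s$ of them if $v$ is continuous. They are bounded by $C\|p\|_s$.

Put $\Phi(\chi)=\min\{g(x):x\in X,\ Ax=\chi\}$. This function is convex and piecewise linear-quadratic [21, 11.33], with domain $A(X)$. The *excess cost* of a tender is

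$$R(\chi)=(\Phi+Q)(\chi)-\min(\Phi+Q).$$

**(A3)** The function $\Phi+Q$ has a unique minimizer $\chi^*$, and $H:=\nabla^2Q(\chi^*)$ is positive definite.

The optimal $x$ need not be unique. For simple recourse, (A3) follows from the positivity assumptions in theorem 3.3 of [14]. For linear recourse it holds if $p>0$ and the dual polyhedron has interior points, by (2.4); cf. [22].

We translate coordinates so that $\chi^*=0$. By (A3) and compactness,

$$R(\chi)\ge c|\chi|^2.\tag{2.5}$$

Let $\mathcal P_r$ be the set of densities $\tilde p$ with $\|\tilde p-p\|_s\le r$. For small $r$, (A3) and the growth condition (2.5) around the respective minimizer hold uniformly on $\mathcal P_r$. Indeed, $\nabla Q$ and $\nabla^2Q$ change by $O(r)$. So the objective stays uniformly strongly convex on a fixed ball around $0$, and outside that ball it stays a fixed amount above its minimum.

The reaction to a price change $u$ is described by

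$$\Psi(z)=\Phi(z)-\Phi(0)+\nabla Q(0)^\top z+\tfrac12z^\top Hz,\qquad S(u)=\operatorname*{argmin}_z\{\Psi(z)+u^\top z\};$$

cf. [19]. Since $\Psi$ is strongly convex with minimizer $0$, the map $S$ is Lipschitz and $S(0)=0$. The function $u\mapsto-\min_z\{\Psi(z)+u^\top z\}$ is convex and piecewise linear-quadratic [21, 11.14], has gradient $-S$, and vanishes at $0$. Near $0$ it therefore agrees with a convex function $\rho\ge0$ that is positively homogeneous of degree two and has a Lipschitz gradient. By Euler's identity, on a ball around $0$,

$$S(u)=-\nabla\rho(u),\qquad\Psi(S(u))=\rho(u).\tag{2.6}$$

We call the minimum *sharp* if $\rho\equiv0$. We call the problem *regular* if $\rho(u)=\frac12u^\top Ku$ for a symmetric matrix $K$.

*Remark 2.1*

Regularity is generic. The optimal value with $g(x)+u^\top Ax$ in place of $g(x)$ is concave in $u$. By Alexandrov's theorem it has a quadratic expansion at almost every $u$. Where (A3) holds, its second-order term is $-\rho$.

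A *kernel* is a compactly supported Lipschitz function $k$ on $\mathbb R^T$ with integral one. It is of *class $s$* if its moments of orders $1,\dots,s-1$ vanish. We call it *admissible* if

$$\kappa(\nu):=\tfrac12\iint|\nu^\top(u-u')|\,k(u)k(u')\,du\,du'>0\quad\text{for all unit vectors }\nu .$$

In terms of the Fourier transform, $\kappa(\nu)=\frac1{2\pi}\int_{\mathbb R}(1-|\hat k(t\nu)|^2)t^{-2}dt$, so $|\hat k|\le1$ suffices. In particular, nonnegative kernels are admissible. Let $k_0$ be the product of triangular kernels. Since $0\le\hat k_0\le1$, the formula $\hat k=1-(1-\hat k_0)^j$ defines an admissible kernel of class $2j$. For $j=2$ it is the twicing kernel $2k_0-k_0*k_0$ [24]. In proofs we assume that $k$ is supported in the unit ball, which amounts to rescaling $b$.

Given an independent sample $\xi_1,\dots,\xi_n$ from $p$, put

$$\hat Q_b(\chi)=\frac1n\sum_{i=1}^n\int v(\xi_i+bu-\chi)k(u)\,du,\qquad Q_b=E\hat Q_b .$$

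Let $\hat\chi$ be any measurable minimizer of $\Phi+\hat Q_b$, and set $R_n(b)=R(\hat\chi)$. The case $b=0$ is SAA. For simple recourse and product kernels, $\hat Q_b$ is the estimate of [14].

## 3. Asymptotic analysis for continuous second-stage costs

In this section and the next, (A1)–(A3) hold, $v$ is continuous, and $k$ is admissible of class $s$. Let $G=-\nabla v$ outside $\mathcal H$ and $G=0$ on $\mathcal H$. Define

$$G_b(z)=\int G(z+bu)k(u)\,du,\qquad\Sigma_b=\operatorname{Cov}G_b(\xi),\qquad\beta_b=\nabla Q_b(0)-\nabla Q(0).$$

Then $\nabla Q_b(\chi)=EG_b(\xi-\chi)$. Further, put

$$p_b(z)=\int p(z-bu)k(u)\,du,\qquad\eta_b=\sup_z\,(1+|z|)^{T+1}|p_b(z)-p(z)|.$$

We have $\eta_b\le Cb\|p\|_2$. We also have $\eta_b=o(b)$, since $\int uk(u)\,du=0$, $\nabla p$ is continuous and $(1+|z|)^{T+1}\nabla p(z)$ vanishes at infinity. Taylor's formula and (2.4) give, on bounded sets,

$$|\nabla Q_b-\nabla Q|\le Cb^s,\qquad|\nabla^2Q_b-\nabla^2Q|\le C\eta_b.\tag{3.1}$$

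We first show that the kinks which produce the curvature $H$ also reduce the variance, in every direction.

PROPOSITION 3.1

*As $b\to0$,*

$$\Sigma_b=\Sigma_0-b\Gamma+O(\eta_b+b^2),\qquad\Gamma:=\int_{\mathcal H}\kappa(\nu)[\nabla v][\nabla v]^\top p\,d\sigma .$$

*The constant depends on $p$ only through a bound on $\|p\|_s$. The matrices $\Gamma$ and $\Sigma_0$ are positive definite.*

*Proof*

With $\Delta=G(\xi+bu')-G(\xi+bu)$ we have the identity

$$E\,G_bG_b^\top(\xi)=\int GG^\top p_b\,dz-\tfrac12\iint E[\Delta\Delta^\top]\,k(u)k(u')\,du\,du'.$$

The first term equals $E\,GG^\top(\xi)+O(\eta_b)$. Also $EG_b(\xi)=EG(\xi)+O(b^2)$ by (3.1).

Fix $u,u'$ and put $h=u'-u$. Then $\Delta=0$ unless the segment from $\xi+bu$ to $\xi+bu'$ meets $\mathcal H$. For small $b$ the segment meets at most one hyperplane of each parallel family. It meets two non-parallel hyperplanes with probability $O(b^2)$, again by summation over cubes.

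If it crosses exactly one hyperplane, at $z$, then $\Delta=\pm[\nabla v](z)$ and $\xi=z-bu-tbh$ with $t\in[0,1]$. The volume element is $b|\nu^\top h|\,dt\,d\sigma(z)$, and $p(\xi)=p(z)+O(b)(1+|z|)^{-T-2}$. Therefore, uniformly in $u,u'$,

$$E[\Delta\Delta^\top]=b\int_{\mathcal H}|\nu^\top h|\,[\nabla v][\nabla v]^\top p\,d\sigma+O(b^2).$$

This proves the expansion.

If $w^\top\Gamma w=0$, admissibility gives $w^\top[\nabla v]\,p=0$ almost everywhere on $\mathcal H$. By (2.4), $w^\top H=0$, so $w=0$. Finally, $\Sigma_0=\Sigma_b+b\Gamma+o(b)$ is positive definite because $\Sigma_b$ is positive semidefinite. □

To cover risk-averse comparisons, let $\varphi\in C^2[0,\infty)$ be convex and strictly increasing, with $\varphi''$ of at most polynomial growth. The main example is $\varphi(t)=t$. Put

$$\Lambda=\varphi\circ\rho,\qquad N=\sqrt n\Big(\frac1n\sum_{i=1}^nG_b(\xi_i)-\nabla Q(0)\Big).$$

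The function $\Lambda$ is convex. Its gradient is Lipschitz on balls, with a constant polynomial in the radius.

PROPOSITION 3.2

*For every $\varepsilon>0$, uniformly in $0\le b\le n^{-1/(2s)}$,*

$$E\varphi(nR_n(b))=E\Lambda(N)+O(\eta_b+n^{-1/2+\varepsilon}).$$

*The constant depends on $p$ only through an upper bound for $\|p\|_s$ and lower bounds for the constant in (2.5), the eigenvalues of $H$ and the radius in (2.6).*

*Proof*

Put $\tau=n^{-1/2}\log n$. Since $G_b$ is bounded and $\sqrt n\,\beta_b=O(1)$, all moments of $N$ are bounded.

*Step 1: a uniform estimate.* Let

$$\omega(z,\delta)=\int\mathbf 1\{\operatorname{dist}(z+bu,\mathcal H)\le\delta\}\,|k(u)|\,du .$$

Since $G$ is constant on cells, (2.2) gives

$$|G_b(z')-G_b(z)|\le C\omega(z,\delta)\ \text{ if }|z'-z|\le\delta,\qquad E\omega(\xi-\chi,\delta)\le C\delta.\tag{3.2}$$

Let $B$ be a ball containing $A(X)$ in its interior, and put $Y(\chi)=\frac1n\sum_iG_b(\xi_i-\chi)-\nabla Q_b(\chi)$. Outside an event of probability at most $n^Ce^{-\log^2n}$,

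$$|Y(0)|\le C\tau,\qquad|Y(\chi)-Y(\chi')|\le C(\tau|\chi-\chi'|^{1/2}+\tau^2)\quad(\chi,\chi'\in B).\tag{3.3}$$

For points of a $1/n$-net of $B$ this follows from Bernstein's inequality and a union bound, since the increments are bounded and have variance at most $C|\chi-\chi'|$. The same argument gives $\frac1n\sum_i\omega(\xi_i-\chi,1/n)\le C\tau^2$ on the net. By (3.2), this extends the estimate to $B$.

All random variables below are bounded by a power of $n$. The exceptional event is therefore negligible in expectations, and we argue on the event (3.3).

*Step 2: the optimality condition.* Almost everywhere, $\nabla\hat Q_b=\nabla Q_b+Y$. Thus $\hat Q_b-Q$ is $C\tau$-Lipschitz on $B$, and (2.5) gives $|\hat\chi|\le C\tau$. Define

$$U(\chi)=\nabla Q_b(\chi)+Y(\chi)-\nabla Q(0)-H\chi .$$

Some element of the generalized gradient of $\hat Q_b$ at $\hat\chi$ belongs to $-\partial\Phi(\hat\chi)$. It is a convex combination of limits of gradients, so by (3.3) it lies within $C\tau^2$ of $\nabla Q_b(\hat\chi)+Y(\hat\chi)$. Comparing with the optimality condition defining $S$ and using (2.6), we find a vector $\hat u$ with

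$$\hat\chi=S(\hat u),\qquad\hat u=U(\hat\chi)+O(\tau^2),\qquad R_n(b)=\rho(\hat u)+O(\tau^3).\tag{3.4}$$

Write $U(\chi)=n^{-1/2}N+D(\chi)+e(\chi)$, where

$$D(\chi)=Y(\chi)-Y(0),\qquad e(\chi)=\nabla Q_b(\chi)-\nabla Q_b(0)-H\chi .$$

By (3.1), $|\nabla e(\chi)|\le C(|\chi|+\eta_b)$. Hence $|\hat\chi|\le C(n^{-1/2}|N|+\tau^{3/2}+\eta_b|\hat\chi|)$, and for large $n$

$$\sqrt n\,|\hat\chi|\le C(1+|N|).\tag{3.5}$$

*Step 3: a stable substitute for $\hat\chi$.* Define $z_0=0$ and $z_{j+1}=S(U(z_j))$. For each fixed $j$, $|z_j|\le C\tau$. By (3.3) and (3.4), the numbers $\ell_j=|z_j-\hat\chi|/\tau^2$ satisfy

$$\ell_0\le Cn^{1/2},\qquad\ell_{j+1}\le C\big(1+\ell_j^{1/2}+n^{-1/(2s)}\ell_j\big).$$

Each step replaces a bound $Cn^a$ by $Cn^{\max\{a/2,\,a-1/(2s)\}}$. We may assume $\varepsilon<1/4$. For some $J$ depending only on $\varepsilon$ and $s$, we then have $\ell_J\le Cn^{\varepsilon}$. Together with (3.3)–(3.5), this yields

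$$\sqrt n\,\hat u=N+\sqrt n\,D(z_J)+O\big(\eta_b(1+|N|)+n^{-1/2+\varepsilon}\big).$$

Moreover, $|\sqrt nD(z_J)|^2\le Cn\tau^3$. Expanding $\Lambda$ at $N$, we obtain

$$\varphi(nR_n(b))=\Lambda(N)+\sqrt n\,\nabla\Lambda(N)^\top D(z_J)+O\big((1+|N|)^C(\eta_b+n^{-1/2+\varepsilon})\big).\tag{3.6}$$

*Step 4: cancellation in the middle term.* We replace one observation, as in stability arguments of learning theory [4]. Write $D(\chi)=\frac1n\sum_id(\chi,\xi_i)$ with

$$d(\chi,z)=G_b(z-\chi)-G_b(z)-\nabla Q_b(\chi)+\nabla Q_b(0).$$

Since $N$ and $z_J$ are symmetric functions of the sample,

$$E[\nabla\Lambda(N)^\top D(z_J)]=E[\nabla\Lambda(N)^\top d(z_J,\xi_1)].$$

Let primes refer to the sample in which $\xi_1$ is replaced by an independent copy. Then $N'$ and $z_J'$ are independent of $\xi_1$, so $E[\nabla\Lambda(N')^\top d(z_J',\xi_1)]=0$.

We have $|N-N'|\le Cn^{-1/2}$ and $|U-U'|\le C/n$. If (3.3) holds for both samples, induction on $j$ gives $|z_J-z_J'|\le C\tau^2$. By (3.2), the two integrands then differ by at most

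$$(\log n)^C\Big(n^{-1/2}\big(\omega(\xi_1,C\tau)+\tau\big)+\omega(\xi_1-z_J',C\tau^2)+\tau^2\Big).$$

By independence and (3.2), this has expectation $O((\log n)^C/n)$. Taking expectations in (3.6) completes the proof. □

THEOREM 3.3

*Assume (A1)–(A3), let $v$ be continuous, and let the minimum not be sharp. Let $k$ be admissible of class $s$, and let $b_n=c_0n^{-\alpha}$ with $c_0>0$. Suppose that either*

*(i) $1/(2s-2)<\alpha<1/2$, or*

*(ii) the problem is regular and $1/(2s-1)<\alpha<1/2$.*

*Then for every $\varphi$ as above there is $\gamma_\varphi>0$ such that*

$$E\varphi(nR_n(b_n))=E\varphi(nR_n(0))-\gamma_\varphi b_n+o(b_n).$$

*In particular, there are $\lambda,\gamma>0$ such that, for every $\varepsilon>0$,*

$$ER_n(0)=\frac\lambda n+O(n^{-3/2+\varepsilon}),\qquad ER_n(b_n)=\frac\lambda n-\frac{\gamma b_n}{n}+o\Big(\frac{b_n}n\Big).$$

*Proof*

Let $I(a,\Sigma)=E\Lambda(a+\Sigma^{1/2}Z)$ with $Z$ standard normal. We use Zhai's theorem [26]. For independent identically distributed centred vectors in $\mathbb R^T$ of norm at most $M$, it bounds the quadratic Wasserstein distance between their normalized sum and the normal law with the same covariance by $5\sqrt T\,M(1+\log n)/\sqrt n$. Since $\nabla\Lambda$ grows polynomially and all moments are bounded, the Cauchy–Schwarz inequality gives

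$$E\Lambda(N)=I(\sqrt n\,\beta_b,\Sigma_b)+O(n^{-1/2}\log n).$$

The function $I$ is smooth for positive definite $\Sigma$ and satisfies $\partial I/\partial\Sigma=\frac12\nabla_a^2I$. Put

$$K_\varphi=\nabla_a^2I(0,\Sigma_0)=E\nabla^2\Lambda(\Sigma_0^{1/2}Z),\qquad\gamma_\varphi=\tfrac12\operatorname{tr}(K_\varphi\Gamma).$$

For $0\le b\le n^{-1/(2s)}$, propositions 3.1 and 3.2 now give

$$E\varphi(nR_n(b))=I(0,\Sigma_0)+\sqrt n\,\beta_b^\top\nabla_aI(0,\Sigma_0)-\gamma_\varphi b+O(nb^{2s}+\eta_b+b^2+n^{-1/2+\varepsilon}).\tag{3.7}$$

For $b=b_n$ and small $\varepsilon$, the remainder is $o(b_n)$ in both cases. In case (i), $\sqrt n\,\beta_{b_n}=O(\sqrt n\,b_n^s)=o(b_n)$. In case (ii), $\Lambda$ is even, so $\nabla_aI(0,\Sigma_0)=0$. Subtracting (3.7) for $b=0$ gives the expansion.

By convexity, $K_\varphi$ is positive semidefinite. If it vanished, then $\nabla^2\Lambda=0$ almost everywhere, and $\Lambda$ would be affine because its gradient is locally Lipschitz. Since $\Lambda$ is minimal at $0$, it would be constant, and the minimum would be sharp. Thus $K_\varphi\ne0$, and $\gamma_\varphi>0$ because $\Gamma$ is positive definite.

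The last assertion is the case $\varphi(t)=t$, with $\lambda=E\rho(\Sigma_0^{1/2}Z)>0$. □

*Remark 3.4*

SAA needs $(\gamma/\lambda+o(1))nb_n$ additional observations to match the kernel method. For a regular instance of the dispatch model of [14], with penalties $q_t^\pm$, marginal distribution functions $F_t$ and $k=k_0$,

$$\gamma=\frac7{60}\sum_{t=1}^TK_{tt}\,(q_t^++q_t^-)^2F_t'(\chi_t^*).$$

If the minimum is sharp, (3.4) shows that both methods find $\chi^*$ exactly, except with probability smaller than every power of $1/n$.

*Remark 3.5*

Nonnegative kernels can fail without regularity. Take $T=1$, $A=1$, $X=[-1,0]$, $v(z)=|z|$, $g(x)=-Q'(0)x$ and a normal density with positive mean. Then $\rho(u)=\max\{u,0\}^2/(2H)$. For $k=k_0$ we have $\beta_b\sim b^2p'(0)\int u^2k_0(u)\,du>0$. For $1/4<\alpha<1/2$, the second term in (3.7) is positive and dominates the later terms, so SAA is better. Case (i), which requires $s\ge3$, removes this effect.

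*Remark 3.6*

Kernels of class $s\ge3$ take negative values, but convexity is retained with high probability when $\nabla^2Q$ is positive definite on $A(X)$. Indeed, with $Y$ formed for $b=0$,

$$\nabla^2\hat Q_b(\chi)-\nabla^2Q_b(\chi)=b^{-1}\int\big(Y(\chi-bu)-Y(\chi)\big)\nabla k(u)^\top du .$$

On the event (3.3), this tends to zero uniformly on $A(X)$ for the bandwidths of theorem 3.3.

## 4. The largest possible saving

A *decision rule* is any measurable map from the sample to $X$. Since $g(x)\ge\Phi(Ax)$, it suffices in lower bounds to consider the tender it chooses. We first make the expansion uniform in the density. Excess costs under a density $\tilde p$ always refer to the program with that density.

PROPOSITION 4.1

*Let the problem be regular and $r$ small. Then the problem is regular for every $\tilde p\in\mathcal P_r$. Its optimal tender $\tilde\chi$ and its matrices $\tilde H,\tilde K,\tilde\Sigma_0,\tilde\Gamma$ differ from $0,H,K,\Sigma_0,\Gamma$ by $O(\|\tilde p-p\|_1)$. Here $\|\cdot\|_1$ is the weighted supremum norm from (A2) with $s=1$. Uniformly in $\tilde p\in\mathcal P_r$ and $0\le b\le n^{-1/(2s)}$,*

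$$nE_{\tilde p}R_n(b)=\tfrac12\operatorname{tr}(\tilde K\tilde\Sigma_0)-\tfrac b2\operatorname{tr}(\tilde K\tilde\Gamma)+O(nb^{2s}+rb+\eta_b+b^2+n^{-1/2+\varepsilon}),\tag{4.1}$$

*with a constant independent of $r$.*

*Proof*

Put $\vartheta=\|\tilde p-p\|_1$. By (2.3) and (2.4), $\nabla Q$ and $\nabla^2Q$ change by $O(\vartheta)$. Hence (2.5) gives $\tilde\chi=O(\vartheta)$. The assertions on $\tilde H,\tilde\Sigma_0,\tilde\Gamma$ follow from their integral formulas, since $\|\tilde p(\cdot+\tilde\chi)-p\|_1=O(\vartheta)$.

Let $z=\tilde S(u)$, so that $|z|\le C|u|$. Its optimality condition is equivalent to

$$\tilde\chi+z=S\big(\nabla\tilde Q(\tilde\chi)+\tilde Hz+u-\nabla Q(0)-H(\tilde\chi+z)\big).\tag{4.2}$$

For small $r$ and for $u$ in a fixed small ball, the argument lies where $S$ is multiplication by $-K$. Subtracting the equation for $u=0$ gives $z=-\tilde Ku$, with $\tilde K=(I+K(\tilde H-H))^{-1}K$.

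Thus the constants of propositions 3.1 and 3.2 are uniform on $\mathcal P_r$. For $\varphi(t)=t$ we have $E\Lambda(N)=\frac12\operatorname{tr}(\tilde K\tilde\Sigma_b)+O(nb^{2s})$. Finally, $\tilde\eta_b\le C(\eta_b+rb)$. This proves (4.1). □

THEOREM 4.2

*Assume (A1)–(A3), let $v$ be continuous, and let the problem be regular with $K\neq0$. Let $k$ be admissible of class $s$. For every sufficiently small $r>0$ there are $c_0,c_1,c_2>0$ such that the following hold for all large $n$.*

*(a) With $b_n=c_0n^{-1/(2s-1)}$, every $\tilde p\in\mathcal P_r$ satisfies*

$$E_{\tilde p}R_n(b_n)\le E_{\tilde p}R_n(0)-c_1n^{-2s/(2s-1)}.$$

*(b) For every decision rule there is a $\tilde p\in\mathcal P_r$ under which its expected excess cost is at least*

$$E_{\tilde p}R_n(0)-c_2n^{-2s/(2s-1)}.$$

*Proof*

(a) By (4.1),

$$n\big(E_{\tilde p}R_n(0)-E_{\tilde p}R_n(b_n)\big)\ge\big(\tfrac12\operatorname{tr}(K\Gamma)-Cr-Cc_0^{2s-1}-o(1)\big)b_n.$$

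Since $\operatorname{tr}(K\Gamma)>0$, it suffices to take $r$ and $c_0$ small.

(b) We follow the proof of the van Trees inequality [11], with convex duality in place of the Cauchy–Schwarz inequality. Let $b=n^{-1/(2s-1)}$ and $\delta=cb^{s-1}$. Form $G_b$ with a nonnegative $C^\infty$ kernel, and put

$$h=G_b-EG_b(\xi),\qquad p_\theta=p\,(1+\theta^\top h),\qquad\theta\in[-\delta,\delta]^T .$$

Derivatives of $h$ of order $j$ are $O(b^{-j})$. For small $c$, the $p_\theta$ are therefore densities in $\mathcal P_r$, and $\|p_\theta-p\|_1=O(\delta)$. Note that $\delta=O(b)$ and $\delta^{-2}=O(nb)$. With $\lambda=\frac12\operatorname{tr}(K\Sigma_0)$, proposition 4.1 for bandwidth zero gives

$$nE_{p_\theta}R_n(0)=\lambda+O(b).\tag{4.3}$$

By (4.2), the optimal tender satisfies $\chi_\theta=-K(\nabla Q_\theta(\chi_\theta)-\nabla Q(0)-H\chi_\theta)$. By the implicit function theorem, $\chi_\theta$ is continuously differentiable and

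$$\frac{\partial\chi_\theta}{\partial\theta}=-K\,E[G(\xi-\chi_\theta)h(\xi)^\top]+O(\delta)=-K\Sigma_0+O(b).$$

The last step uses (2.2), which gives $E|G(\xi-\chi_\theta)-G(\xi)|=O(\delta)$ and $E|G_b(\xi)-G(\xi)|=O(b)$.

Now draw $\theta$ from the density $\pi(\theta)\propto\prod_t(1-\theta_t^2/\delta^2)^4$ on the cube, and then draw the sample from $p_\theta$. Let

$$L=\nabla_\theta\log\Big(\pi(\theta)\prod_ip_\theta(\xi_i)\Big).$$

Given $\theta$, the sample terms in $L$ are independent, bounded and centred, with covariance $\Sigma_0+O(b)$. The prior term has $j$th absolute moment $O(\delta^{-j})$ for $j\le4$. Hence

$$E\,LL^\top=n(\Sigma_0+O(b)),\qquad E|L|^3=O(n^{3/2}).$$

For the tender $\bar\chi$ of any decision rule, integration by parts in $\theta$ gives

$$E\,L^\top(\bar\chi-\chi_\theta)=E\operatorname{tr}(\partial\chi_\theta/\partial\theta)=-2\lambda+O(b).$$

Next, for all $u$ and $\chi$,

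$$R_\theta(\chi)+u^\top(\chi-\chi_\theta)\ge-\tfrac12u^\top K_\theta u-C|u|^3.\tag{4.4}$$

Indeed, by quadratic growth the left-hand side is at least $-C|u|^2$, which suffices when $|u|$ is bounded away from zero. It can be negative only if $|\chi-\chi_\theta|\le C|u|$. In that case $R_\theta(\chi)\ge\Psi_\theta(\chi-\chi_\theta)-C|u|^3$, and for small $u$ the definition of $K_\theta$ gives (4.4).

Insert $\chi=\bar\chi$ and $u=L/n$, and use $K_\theta=K+O(b)$. This gives

$$nE\,R_\theta(\bar\chi)\ge2\lambda-\lambda-O(b)-O(n^{-1/2})=\lambda-O(b).$$

The same lower bound holds conditionally on some value of $\theta$. Together with (4.3), this proves (b). □

*Remark 4.3*

For $s=2$ the bandwidth in (a) has order $n^{-1/3}$. This order was adopted in [14] from the estimation of distribution functions [2]. Theorem 4.2 shows that, with a suitable constant, it also gives the optimal order of saving in regular problems.

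## 5. Integer recourse

We now allow $v$ to be discontinuous and keep (A1)–(A3). Jumps matter when the tender can cross them at a cost of second order.

**(J)** There are a unit vector $w$ with $R(tw)=O(t^2)$ as $t\downarrow0$, and a point $z_0$ on exactly one hyperplane of $\mathcal H$, such that $[v](z_0)\ne0$, $\nu(z_0)^\top w\ne0$ and $p(z_0)>0$.

PROPOSITION 5.1

*For pure integer recourse, (J) holds whenever the minimum is not sharp.*

*Proof*

Choose a small $u$ with $S(u)\ne0$, and let $w=S(u)/|S(u)|$. By (2.6), $\Psi(tS(u))=t^2\rho(u)$ for $0\le t\le1$. Thus $R(tw)=O(t^2)$. Since $\nabla v=0$ on the cells, (2.3) gives

$$0<w^\top Hw=-\int_{\mathcal H}[v]\,(\nu^\top w)\,(w^\top\nabla p)\,d\sigma .$$

The integrand is therefore nonzero at some $z_0$ lying on exactly one hyperplane. Since $p\ge0$ and $\nabla p(z_0)\ne0$, we have $p(z_0)>0$. □

THEOREM 5.2

*Assume (A1)–(A3) and (J), and let $r>0$ be sufficiently small. Then the following hold for all large $n$.*

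*(a) $cn^{-2/3}\le ER_n(0)\le Cn^{-2/3}$.*

*(b) For a kernel of class $s-1$ and $0<b\le1$,*

$$\sup_{\tilde p\in\mathcal P_r}E_{\tilde p}R_n(b)\le C\Big(b^{2s-2}+\frac1{nb}\Big).$$

*For $b=n^{-1/(2s-1)}$ this is $O(n^{-(2s-2)/(2s-1)})$.*

*(c) Every decision rule has expected excess cost at least $cn^{-(2s-2)/(2s-1)}$ under some $\tilde p\in\mathcal P_r$.*

*Proof*

Put $V(\chi)=(\hat Q_0-Q)(\chi)-(\hat Q_0-Q)(0)$ and $M(\delta)=\sup_{|\chi|\le\delta}|V(\chi)|$. We first show that, for bounded $\delta$,

$$EM(\delta)^2\le C\delta/n.\tag{5.1}$$

We use the maximal inequality of [25, theorems 2.14.2 and 2.14.5]. For a class of measurable functions with envelope $F$, it bounds the $L^2$ norm of the supremum of the normalized empirical process by

$$C\|F\|_{L^2}\int_0^1\sqrt{1+\log N_{[\,]}(t\|F\|_{L^2})}\,dt,$$

where $N_{[\,]}$ denotes the $L^2$ bracketing number.

If $|z'-z|\le\delta$, then

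$$|v(z')-v(z)|\le F_\delta(z):=C\big(\sqrt\delta+\mathbf 1\{\operatorname{dist}(z,\mathcal H)\le\delta\}\big).$$

By (2.2), every translate of $F_\delta$ has $L^2(p)$ norm of order $\sqrt\delta$. Thus the class $\{v(\cdot-\chi)-v:|\chi|\le\delta\}$ has envelope $F_\delta$, and a net of mesh $ct^2\delta$ gives $N_{[\,]}(t\|F_\delta\|_{L^2})\le(C/t)^{2T}$. This proves (5.1).

Let $\delta_0=2+2\operatorname{diam}A(X)$. For $0<a\le1$ put $\Theta_a=\sum_jM(2^ja)/(2^ja)$, the sum being over $j\ge0$ with $2^ja\le2\delta_0$. By (5.1) and Minkowski's inequality,

$$E\Theta_a^2\le\frac C{na},\qquad M(\delta)\le2\max\{\delta,a\}\,\Theta_a\quad(\delta\le\delta_0).\tag{5.2}$$

(a) Let $a=n^{-1/3}$. The SAA tender minimizes $R+V$, so $R(\hat\chi)\le2(a+|\hat\chi|)\Theta_a$. By (2.5), $R(\hat\chi)\le C(a\Theta_a+\Theta_a^2)$, and (5.2) gives the upper bound.

For the lower bound, consider the bounded variable $v(\xi-aw)-v(\xi)$. Its mean is $O(a)$. Its second moment has exact order $a$: the upper bound follows from (2.2), and by (J) the segment from $\xi$ to $\xi-aw$ crosses the jump near $z_0$ with probability at least $ca$. Since $na\to\infty$, Lindeberg's theorem shows that $V(aw)$ is asymptotically normal, with standard deviation of order $\sqrt{a/n}=a^2$.

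As $R(aw)\le Ca^2$, there is $\pi_0>0$ such that, for large $n$,

$$P\big(R(aw)+V(aw)\le-a^2\big)\ge2\pi_0 .$$

By (5.1), we can fix $\varepsilon>0$ with $P(M(\varepsilon a)\ge a^2)\le C\varepsilon\le\pi_0$. With probability at least $\pi_0$, the function $R+V$ is thus at most $-a^2$ at $aw$ and exceeds $-a^2$ on the ball of radius $\varepsilon a$. Then $|\hat\chi|>\varepsilon a$, and (2.5) gives the lower bound.

(b) Up to an additive constant, $\hat Q_b-Q_b$ equals $V_b(\chi)=\int V(\chi-bu)k(u)\,du$. For $|\chi|\ge b$ we have $|V_b(\chi)-V_b(0)|\le CM(2|\chi|)$. For $|\chi|\le b$, since $k$ is Lipschitz,

$$|V_b(\chi)-V_b(0)|=\Big|\int V(-bu)\big(k(u+\chi/b)-k(u)\big)du\Big|\le CM(2b)\frac{|\chi|}b .$$

In both cases the bound is at most $C|\chi|\Theta_b$. Taylor's formula gives $|\nabla Q_b-\nabla Q|\le Cb^{s-1}$. Therefore $R(\hat\chi)\le C|\hat\chi|(\Theta_b+b^{s-1})$, and (2.5) yields $R(\hat\chi)\le C(\Theta_b^2+b^{2s-2})$. Now apply (5.2). All constants are uniform on $\mathcal P_r$ after translation to the respective optimal tender.

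(c) Let $b=n^{-1/(2s-1)}$ and $\vartheta=c_0b^{s-1}$ with $c_0$ small. Write $z=z_0+z_\parallel+t\nu$, where $\nu=\nu(z_0)$ and $z_\parallel\perp\nu$. Put $\psi(z)=\zeta_1(z_\parallel)\zeta_2(t/b)$, with smooth functions $\zeta_1,\zeta_2$ chosen as follows.

The function $\zeta_1\ge0$ is positive at $0$. Its support is so small that, on the corresponding part of the hyperplane, $p$ is positive, $[v]$ keeps its sign, and no other hyperplane is met. For $T=1$ take $\zeta_1=1$. The function $\zeta_2$ is supported in $[-1,1]$, equals one on $[-\frac12,\frac12]$, and has integral zero.

For either sign and large $n$, $p_1=p\pm\vartheta\psi$ is a density in $\mathcal P_r$. Moreover,

$$\int\frac{(p_1-p)^2}p\le C\vartheta^2b=\frac{Cc_0^2}n .$$

For small $c_0$, the laws of the sample under $p$ and $p_1$ thus have total variation distance at most $1/2$.

Let $Q_1,R_1$ belong to $p_1$, and put $f=Q_1-Q-(Q_1-Q)(0)$. By (2.3), $|\nabla f|\le C\vartheta$ everywhere. For $|\chi|\le b/2$, the same formula gives

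$$w^\top\nabla f(\chi)=\mp\vartheta\,(\nu^\top w)\int[v]\,\zeta_1\,d\sigma+O(\vartheta b),$$

the integral being over the hyperplane through $z_0$. Choose the sign so that this is at most $-c\vartheta$. For $t$ a small multiple of $\vartheta$ we have $t\le b/2$, and hence

$$\min(R+f)\le(R+f)(tw)\le Ct^2-c\vartheta t\le-c_3\vartheta^2 .$$

For small $c_4$, on the other hand, $R+f\ge-c_3\vartheta^2/2$ on the ball $|\chi|\le c_4\vartheta$. So $R_1\ge c_3\vartheta^2/2$ on that ball, while $R\ge cc_4^2\vartheta^2$ outside it. Thus $R+R_1\ge c\vartheta^2$ everywhere.

Integrate this inequality, evaluated at the tender of a decision rule, against the minimum of the two sample densities. The expected excess costs under $p$ and $p_1$ then have sum at least $c\vartheta^2/2$. This proves (c). □

A single estimate serves for both kinds of recourse.

COROLLARY 5.3

*Assume (A1)–(A3) with $s=3$, and let the minimum not be sharp. Suppose that $v$ is continuous, or the recourse is pure integer, or (J) holds. Let $k=2k_0-k_0*k_0$ and $b_n=n^{-3/10}$. Then*

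$$ER_n(b_n)<ER_n(0)$$

*for all $n$ beyond a threshold depending on the problem.*

*Proof*

For continuous $v$, apply theorem 3.3(i), since $1/4<3/10<1/2$. In the other cases, proposition 5.1 and theorem 5.2 give $ER_n(b_n)=O(n^{-7/10})$ and $ER_n(0)\ge cn^{-2/3}$. □
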